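\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BH}{{\mathbb H}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\fA}{{\mathfrak A}}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\imag}{\textup{i}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\kr}{\operatorname{Ker}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[Nevanlinna-Pick interpolation by rank reduction]
{Convex invertible cones and Nevanlinna-Pick interpolation:\\
A proof by rank reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}


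\begin{abstract}
Let $A$ be a Lyapunov regular real matrix and let $B$ belong to its real
bicommutant. Assuming that the Hill-Pick matrix of the pair is invertible,
ter Horst and van der Merwe showed that $B=f(A)$ for a positive real odd function
$f$ precisely when this matrix is positive definite, and that this is equivalent
to positivity, and to complete positivity, of an associated linear matrix map.
We give a short, self-contained proof. The interpolant is obtained by induction
on the rank of a positive semidefinite matrix, by adding multiples of $z$ and
taking reciprocals. No realization theory is needed. The same argument covers
singular Hill-Pick matrices, with ``definite'' replaced by ``semidefinite.''
\end{abstract}

\maketitle

\section{Introduction}

Positive real odd functions entered analysis through circuit theory. Foster
\cite{F24} described them by partial fractions and Cauer \cite{C26} by continued
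fractions, and Youla and Saito \cite{YS67} studied their values at finitely many
points. Cohen and Lewkowicz \cite{CL07,CL09} asked which values $B=f(A)$ they can
take at a real matrix $A$. For Lyapunov regular $A$ they conjectured that these
are the matrices in the bicommutant of $A$ that dominate $A$ in the Lyapunov order.

\medskip
\noindent{\em Earlier proofs.}
Ter Horst and van der Merwe \cite[Theorem 3.1]{tHvdM22} proved the conjecture in
the suboptimal case, in which the Hill-Pick matrix of $(A,B)$ is invertible.
Their proof uses their earlier results on positive maps \cite{tHvdM21}, a
skew-Hermitian version of Douglas' lemma that respects a tensor product
structure, and a state space realization. They also report a proof, under a
spectral condition on $B$, in the thesis \cite{vdM}.

The rank condition was removed by ter Horst, van der Merwe, Vinnikov and Woerdeman
\cite{HMVW26}, who treat matrix valued functions and several variables as well.
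Their Theorem 2.8, stated for $A$ and $B$ with positive definite real parts,
characterizes solvability by positive semidefiniteness of the solution of a
Lyapunov equation, which in the scalar case is \eqref{PickEq} below. When that
solution is invertible they invoke a general interpolation theorem. When it is
singular they use a descriptor realization with a Moore-Penrose inverse and a
canonical form for Hermitian pencils, and they compare derivatives on Jordan
blocks. They also develop an approach through completely positive maps, as
preparation for several variables.

\medskip
\noindent{\em Interpolation by rank reduction.}
We prove the theorem of \cite{tHvdM22}, without its rank condition, from one short
induction (Lemma \ref{L:Reduction}). The contribution is the proof; we claim no
priority for the statement. The induction does not distinguish between invertible
and singular matrices, between simple and multiple eigenvalues, or between the
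two half-planes, and it quotes no interpolation or realization theorem.

Several ingredients are known. Testing the Lyapunov order on a single matrix is
the strong Pick test of \cite{CL09}, and our test vector $v$ plays the same role
as those in \cite{tHvdM21,HMVW26}. That Schur complements inherit Lyapunov
equations is a basic principle of the generalized Schur algorithm \cite{KS95}.
Subtracting a multiple of $vv^*$ to split off a pole at infinity occurs in
\cite[Section 2.4]{HMVW26}, where it serves to compute a solution already known
to exist. What we add is that this subtraction is always possible for one of the
two vectors in the Lyapunov equation, and that exchanging the two vectors just
replaces $f$ by $1/f$. This turns Cauer's expansion into an existence proof.

\medskip
\noindent{\em Summary of the paper.}
Section \ref{S:Cic} introduces the function class and the Lyapunov order, and
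Section \ref{S:Main} states the theorem. In Section \ref{S:Hill} we read off the
Hill-Pick matrix from one vector. The induction and the proof of the theorem are
in Section \ref{S:Proof}.

\section{Positive real odd functions and the Lyapunov order}\label{S:Cic}

A star denotes the conjugate transpose, hence the transpose for real matrices.
We write $P\ge0$ if $P=P^*$ is positive semidefinite.

\medskip
\noindent{\em The convex invertible cone $\PRO$.}
The class $\PRO$ consists of the real rational functions $f$ with $f(-z)=-f(z)$
that are analytic and satisfy $\re f\ge 0$ on the open right half-plane
$\BC_+$.\footnote{This is the standard class, and the one used in the arguments of
\cite{tHvdM22}, although the description given there mentions positivity only on
the positive real axis.} It is a convex cone containing $0$ and $z$. A nonzero
$f\in\PRO$ is nonconstant, so $\re f>0$ on $\BC_+$ by the open mapping theorem.
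Consequently
\begin{equation}\label{Inverse}
0\ne f\in\PRO\quad\Longrightarrow\quad 1/f\in\PRO.
\end{equation}
Since $f\in\PRO$ is odd, its finite poles lie on $\imag\BR$. Thus $f(T)$ is
defined for each real square matrix $T$ without eigenvalues on $\imag\BR$, and it
is a real polynomial in $T$.

For the necessity part of the theorem we use Foster's expansion \cite{F24}: each
$f\in\PRO$ has the form
\begin{equation}\label{Foster}
f(z)=c_0z+\sum_{j=1}^r\frac{c_j}{z-\imag\omega_j},
\qquad c_0,\dots,c_r\ge0,\quad \omega_1,\dots,\omega_r\in\BR.
\end{equation}
Indeed, if $c(z-\imag\omega)^{-k}$ is the leading term of $f$ at a pole, then
$\re(ce^{-\imag k\theta})\ge0$ for $|\theta|<\pi/2$, which forces $k=1$ and $c>0$.
The same reasoning applies to a pole at infinity, and the polynomial part of an
odd rational function has no constant term.

\medskip
\noindent{\em The Lyapunov order.}
For $Y\in\BR^{n\times n}$ define $\cL_Y(X)=XY+Y^*X$ on $\BR^{n\times n}$. A matrix
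$A\in\BR^{n\times n}$ is {\em Lyapunov regular} if $\lambda+\overline{\mu}\ne0$
for all its eigenvalues $\lambda,\mu$. Then $A$ has no eigenvalues on $\imag\BR$
and $\cL_A$ is invertible \cite[Corollary 4.4.7]{HJ91}. For
$B\in\BR^{n\times n}$ we may therefore set
\[
\cL_{A,B}=\cL_B\circ\cL_A^{-1}.
\]
This map commutes with transposition, because $\cL_A$ and $\cL_B$ do. It is
{\em positive} if $V\ge0$ implies $\cL_{A,B}(V)\ge0$, and {\em completely
positive} if $[V_{ij}]\ge0$ implies $[\cL_{A,B}(V_{ij})]\ge0$ for block matrices
of every size. Positivity says that $\cL_A(X)\ge0$ implies $\cL_B(X)\ge0$ for
symmetric $X$. This is the {\em Lyapunov order} $A\le_\cL B$ of \cite{CL09}.

\section{Main result}\label{S:Main}

We use the classical fact that the real bicommutant $\{A\}''_\BR$ is the algebra
of real polynomials in $A$. Put $m=\dim\{A\}''_\BR$ and fix a basis
$C_1,\dots,C_m$ of $\fA=\{A^*\}''_\BR$. For $A$ Lyapunov regular and
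$B\in\{A\}''_\BR$, the {\em Hill-Pick matrix}
$\BH_{A,B}=[h_{kl}]\in\BR^{m\times m}$ is the coefficient matrix in the Hill
representation \cite{H73}
\begin{equation}\label{Hill}
\cL_{A,B}(V)=\sum_{k,l=1}^m h_{kl}\,C_kVC_l^*,\qquad V\in\BR^{n\times n}.
\end{equation}
Its existence and uniqueness are proved in Lemma \ref{L:Hill}. Another basis
gives a congruent matrix.

\begin{theorem}\label{T:Main}
For a Lyapunov regular $A\in\BR^{n\times n}$ and $B\in\{A\}''_\BR$, the following
are equivalent:
\begin{itemize}
\item[(i)] $B=f(A)$ for some $f\in\PRO$;
\item[(ii)] $\cL_{A,B}$ is positive, that is, $A\le_\cL B$;
\item[(iii)] $\cL_{A,B}$ is completely positive;
\item[(iv)] $\BH_{A,B}$ is positive semidefinite.
\end{itemize}
In particular, if $\rank\BH_{A,B}=\dim\{A\}''_\BR$, then each of
\textup{(i)--(iii)} holds if and only if $\BH_{A,B}$ is positive definite.
\end{theorem}

The last assertion is \cite[Theorem 3.1]{tHvdM22}.

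\section{Hill representations and a test vector}\label{S:Hill}

As $q$ runs through the monic proper divisors of the minimal polynomial of $A^*$
in $\BR[z]$, the spaces $\kr q(A^*)$ form a finite family of proper subspaces of
$\BR^n$. Fix $v\in\BR^n$ outside their union. Then the minimal polynomial
generates the ideal $\{q\in\BR[z]\colon q(A^*)v=0\}$, so that
\begin{equation}\label{Separate}
C\in\fA,\quad Cv=0\quad\Longrightarrow\quad C=0.
\end{equation}
In particular, $v\ne0$ and $K=\mat{C_1v&\cdots&C_mv}$ has full column rank.

\begin{lemma}\label{L:Hill}
Let $A\in\BR^{n\times n}$ be Lyapunov regular and $B\in\{A\}''_\BR$. Exactly one
matrix $\BH_{A,B}$ satisfies \eqref{Hill}, and it is symmetric. Moreover,
$P=\cL_{A,B}(vv^*)$ satisfies
\begin{gather}
P=K\,\BH_{A,B}\,K^*,\label{Congruence}\\
A^*P+PA=B^*vv^*+vv^*B.\label{PickEq}
\end{gather}
\end{lemma}

\begin{proof}[\bf Proof]
The maps $V\mapsto CVD^*$ with $C,D\in\fA$ span a commutative unital algebra.
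It contains $\cL_A$ and $\cL_B$, and by the Cayley-Hamilton theorem also
$\cL_A^{-1}$. Hence it contains $\cL_{A,B}$, which gives \eqref{Hill}. Taking
$V=vv^*$ gives \eqref{Congruence}. Since $K$ has a left inverse and $P=P^*$, the
matrix $\BH_{A,B}$ is unique and symmetric. By commutativity
$\cL_A(P)=\cL_B(vv^*)$, which is \eqref{PickEq}.
\end{proof}

\begin{remark}
This remark only matches definitions. In \cite{tHvdM22} the rank condition means
that the Choi matrix $[\cL_{A,B}(e_ie_j^*)]_{i,j=1}^n$ has rank $m$. The Hill-Pick
matrix is then the $m\times m$ coefficient matrix $G$ of a shortest representation
$\cL_{A,B}(V)=\sum g_{kl}D_kVD_l^*$. For any such representation, shortest or not,
the Choi matrix equals $WGW^*$, where $W$ has columns $\vect D_k$. These columns
are independent both for a shortest representation and for \eqref{Hill}. Thus our
$\BH_{A,B}$ has the rank of the Choi matrix, and when this rank is $m$ it is
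congruent to the matrix used in \cite{tHvdM22}.
\end{remark}

\section{The proof of the main theorem}\label{S:Proof}

The next lemma produces the interpolant. We state it for two arbitrary vectors,
rather than for $B^*v$ and $v$, so that they can be exchanged.

\begin{lemma}\label{L:Reduction}
Let $T\in\BR^{n\times n}$ have no eigenvalues on $\imag\BR$, and let
$u,v\in\BR^n$ with $v\ne0$. If
\begin{equation}\label{TwoVectors}
TP+PT^*=uv^*+vu^*
\end{equation}
for a real matrix $P\ge0$, then $u=f(T)v$ for some $f\in\PRO$.
\end{lemma}

\begin{proof}[\bf Proof]
We use induction on $\rank P$. If $u=0$, take $f=0$. This covers the case $P=0$,
since $uv^*+vu^*=0$ and $v\ne0$ force $u=0$.

Let $u\ne0$. The hypotheses are now symmetric in $u$ and $v$. So is the
conclusion: if $v=g(T)u$ with $g\in\PRO$, then $g\ne0$ and $u=(1/g)(T)v$, where
$1/g\in\PRO$ by \eqref{Inverse}. From \eqref{TwoVectors} we get
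\[
2(x^*u)(x^*v)=x^*(TP+PT^*)x=0,\qquad x\in\kr P.
\]
A vector space is not a union of two proper subspaces, so one of $u,v$ is
orthogonal to all of $\kr P$, and hence lies in $\ran P$. By symmetry we may
assume that $v=Py$. Then $y^*Py>0$, because $v\ne0$. Set
\[
t=\frac{1}{y^*Py},\qquad P_1=P-t\,vv^*,\qquad u_1=u-t\,Tv.
\]
The Cauchy-Schwarz inequality $(x^*Py)^2\le(x^*Px)(y^*Py)$ says that $P_1\ge0$.
The kernel of $P_1$ contains both $\kr P$ and $y\notin\kr P$, so
$\rank P_1<\rank P$. Furthermore,
\[
TP_1+P_1T^*=u_1v^*+vu_1^*.
\]
By induction, $u_1=f_1(T)v$ for some $f_1\in\PRO$. Take $f(z)=tz+f_1(z)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Main}]
Let $v$, $K$ and $P=\cL_{A,B}(vv^*)$ be as in Section \ref{S:Hill}.

(i) $\Rightarrow$ (iii). Expand $f$ as in \eqref{Foster} and put
$R_j=(A-\imag\omega_jI_n)^{-1}$, so that $B=c_0A+\sum_jc_jR_j$. Given
$V\in\BR^{n\times n}$, let $X=\cL_A^{-1}(V)$. Then
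\[
XR_j+R_j^*X
=R_j^*\big((A^*+\imag\omega_jI_n)X+X(A-\imag\omega_jI_n)\big)R_j
=R_j^*VR_j.
\]
Therefore
\[
\cL_{A,B}(V)=XB+B^*X=c_0V+\sum_{j=1}^rc_jR_j^*VR_j,
\]
and this map is completely positive because all $c_j\ge0$.

(iii) $\Rightarrow$ (ii) holds by definition.

(ii) $\Rightarrow$ (iv). Positivity gives $P\ge0$. Since $K$ has a left inverse,
\eqref{Congruence} gives $\BH_{A,B}\ge0$.

(iv) $\Rightarrow$ (i). By \eqref{Congruence} we have $P\ge0$. By \eqref{PickEq},
Lemma \ref{L:Reduction} applies with $T=A^*$ and $u=B^*v$, and yields $f\in\PRO$
with $(B^*-f(A^*))v=0$. As $B^*-f(A^*)\in\fA$, \eqref{Separate} shows that
$B^*=f(A^*)$. Transposing gives $B=f(A)$.

The last assertion follows because a matrix is positive definite exactly when it
is positive semidefinite and invertible.
\end{proof}

\begin{remark}
After a step of the induction, $v\notin\ran P_1$, since $P_1y=0$ and $v^*y\ne0$.
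So the two vectors alternate until one of them vanishes, and the interpolant
appears as a Cauer continued fraction
\[
f(z)=t_0z+\cfrac{1}{t_1z+\cfrac{1}{\ddots+\cfrac{1}{t_sz}}},
\qquad t_0\ge0,\quad t_1,\dots,t_s>0.
\]
For example, let $A=\operatorname{diag}(1,2)$, $B=I_2$ and $u=v=(1,1)^*$. Then
\[
P=\mat{1&2/3\\2/3&1/2}=\tfrac13vv^*+\tfrac32u_1u_1^*,\qquad
u_1=u-\tfrac13Av=\mat{2/3\\1/3},\qquad v-\tfrac32Au_1=0.
\]
Hence $f(z)=z/3+2/(3z)$, and indeed $f(1)=f(2)=1$.
\end{remark}

\section{Conclusion}

For a Lyapunov regular real matrix $A$ and $B\in\{A\}''_\BR$, the interpolation
problem $f(A)=B$ in $\PRO$ reduces to the single equation \eqref{PickEq}. A
positive semidefinite solution of this equation can be removed one rank at a time,
and the steps correspond to the operations of a convex invertible cone. This
proves the theorem of \cite{tHvdM22} together with its singular case, and
constructs an interpolant. The argument uses that $u$ and $v$ are single real
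vectors, and we make no claim about the matrix valued and multivariable problems
of \cite{HMVW26}.

\end{document}
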